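\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}

\newcommand{\Yildirim}{Y{\i}ld{\i}r{\i}m}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\sq}{\mathsf{q}}
\newcommand{\sw}{\mathsf{w}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\val}[1]{\nu^*_{\mathsf{#1}}}

\title{Big-M Relaxations of KKT Conditions for Box-Constrained Quadratic Programs Never Exceed the Jordan Bound and Approach It under Small Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
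\maketitle

\begin{abstract}
\Yildirim{} showed that the KKT conditions do not improve the RLT and SDP-RLT bounds of a quadratic program with a bounded feasible region. For box-constrained quadratic programs, we determine how far this result extends when the multipliers must also satisfy big-M inequalities, with constants given by interval arithmetic. The answer is the \emph{Jordan bound}, obtained by letting the variables range over the unit interval of a Jordan (JB-) algebra with a trace, such as an algebra of symmetric matrices. Neither big-M relaxation ever exceeds this bound. Conversely, on every instance, both come arbitrarily close to it after an arbitrarily small convex perturbation. The perturbation uses additional variables, whose number we do not bound. It follows that the big-M inequalities do not improve the SDP-RLT bound if the objective function is symmetric about the center of the box, that they improve it by an arbitrarily large factor on other instances, and that it is undecidable whether the Jordan bound exceeds the SDP-RLT bound.

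\medskip\noindent
\textbf{Mathematics Subject Classification (2020):} 90C20, 90C26, 90C22, 90C46, 17C65
\end{abstract}

\section{Introduction}

We study the box-constrained quadratic program
\[
\tag{$\mathsf{BoxQP}$}\label{QP}
\nu^*(\sq)=\min\{\sq(x):x\in[0,1]^n\},\qquad \sq(x)=\tfrac12x^\top Qx+c^\top x+\gamma,
\]
where $Q$ is symmetric and need not be positive semidefinite.

Two standard lower bounds on $\nu^*(\sq)$ come from the reformulation-linearization technique~\cite{SA} (the RLT bound) and from adding a semidefinite constraint to it (the SDP-RLT bound). Every minimizer satisfies the KKT conditions, so one may append these conditions before relaxing. \Yildirim~\cite{Y} proved that this changes neither bound when the feasible region is bounded.

The multipliers in~\cite{Y} have no upper bounds. However, the data of \eqref{QP} provide such bounds at no cost, and complementarity turns them into linear \emph{big-M inequalities}. Once these are included, the conclusion of~\cite{Y} fails for both relaxations, already with three variables (see Example~\ref{ex:three}).

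We determine by how much it can fail. Replace each $x_i$ by a symmetric matrix with eigenvalues in $[0,1]$, and evaluate $\sq$ using the normalized trace. If arbitrary JB-algebras with a trace are allowed in place of matrix algebras, we call the resulting optimal value the \emph{Jordan bound}. We prove the following results.

\begin{enumerate}
\item The RLT and SDP-RLT bounds of the big-M formulation of \eqref{QP} never exceed the Jordan bound (see Theorem~\ref{thm:upper}).
\item This limit is sharp on every instance. After an arbitrarily small convex perturbation that uses additional variables, both bounds are arbitrarily close to the Jordan bound (see Theorem~\ref{thm:sharp}). In particular, the linear and the semidefinite relaxation have the same limit.
\item If $\sq$ is symmetric about the center of the box, the big-M formulation does not improve the SDP-RLT bound (see Corollary~\ref{cor:sym}). On other instances, even its linear relaxation improves that bound by an arbitrarily large factor (see Proposition~\ref{prop:factor}).
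\item No algorithm decides whether the Jordan bound of a given instance exceeds its SDP-RLT bound (see Proposition~\ref{prop:undec}).
\end{enumerate}

We comment briefly on the role of perturbations. They move the optimal value, and every bound considered in~\cite{Y}, by an arbitrarily small amount. The gain in Theorem~\ref{thm:sharp} is therefore due to the big-M inequalities. That theorem uses the specific constants in \eqref{UV} below, and its proof gives no estimate of the number of additional variables.

The paper proceeds as follows. Earlier work and notation are covered in Sections~\ref{sec:lit} and~\ref{sec:not}. Section~\ref{sec:form} introduces the big-M relaxations, and Section~\ref{sec:jordan} compares them with the Jordan bound. Section~\ref{sec:cones} proves an auxiliary result on self-dual cones. Sharpness and its consequences are established in Section~\ref{sec:sharp}, and Section~\ref{sec:end} contains final remarks.

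\subsection{Literature Review}\label{sec:lit}

Upper bounds on multipliers are a common ingredient of global methods based on optimality conditions. Vandenbussche and Nemhauser~\cite{VN} study valid linear inequalities for the KKT points of \eqref{QP}. Chen and Burer~\cite{CB} bound the multipliers before forming a doubly nonnegative relaxation. Big-M constraints, with constants derived in various ways, underlie the mixed integer formulations of~\cite{XVZ,GY}.

The closest results to ours are the equivalence theorems of Burer and Chen~\cite{BC} for the Shor relaxation of \eqref{QP}, and of \Yildirim~\cite{Y} for the RLT and SDP-RLT relaxations of general quadratic programs. We treat a tighter formulation than~\cite{Y}, but only over the box.

Replacing nonnegative scalars by positive semidefinite matrices is the idea behind the completely positive semidefinite cone of Laurent and Piovesan~\cite{LP}. The Jordan bound is a relaxation of the same kind. Corollary~\ref{cor:sym} uses the idea of Tsirelson~\cite{T} of realizing vectors by anticommuting operators. Proposition~\ref{prop:factor} combines the pentagon construction of Lov\'asz~\cite{L} with a rank argument of a type known for the quantum independence number~\cite{WE}. Proposition~\ref{prop:undec} is a reduction from a theorem of Slofstra~\cite{S}.

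Our perturbations are sums of squares with geometrically decreasing weights. Fearnley et al.~\cite{FGHS} use this device to make KKT points evaluate piecewise linear circuits. To identify what a \emph{relaxation} can infer from it, we must recognize a Jordan algebra from its cone. Many such characterizations are known (see, e.g.,~\cite{BI,AS,JP,RT}). We give a direct proof of the version that we need. The projections $\Pi_p$ and the operators $L_p$ in that proof are taken from the work of Connes~\cite{C}, Bellissard and Iochum~\cite{BI}, and Alfsen and Shultz~\cite{AS}.

\subsection{Notation}\label{sec:not}

For $t\in\R$, let $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$. A \emph{form} is a polynomial of degree at most one. A \emph{functional} is a linear map $\Lambda$ from the polynomials of degree at most two to $\R$ with $\Lambda(1)=1$. Thus $\Lambda(x_ix_j)$ is the usual lifted variable $X_{ij}$. For a polynomial $\sw$, we write $\|\sw\|_1$ for the sum of the absolute values of its coefficients.

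A \emph{perturbation} is a polynomial $\sw$ of degree at most two in $x_1,\dots,x_k$, for some $k\ge n$. We regard $\sq+\sw$ as an instance of \eqref{QP} on $[0,1]^k$. We write $|a|=\ip aa^{1/2}$, and $a\perp b$ means $\ip ab=0$.

\section{Optimality Conditions and a Formulation with Big-M Constraints}\label{sec:form}

This section derives the big-M inequalities and defines the relaxations.

\subsection{Optimality Conditions}

For every minimizer $x$ of \eqref{QP}, there exist $y,z\in\R^n_+$ such that
\begin{equation}\label{kkt}
Qx+c-y+z=0,\qquad x_iy_i=(1-x_i)z_i=0,\quad i=1,\dots,n.
\end{equation}
Let $U_i$ be the maximum of $(\partial_i\sq)_+$ on the facet $x_i=0$ of the box, and let $V_i$ be the maximum of $(\partial_i\sq)_-$ on the facet $x_i=1$. Explicitly,
\begin{equation}\label{UV}
U_i=\Big(c_i+\sum_{j\ne i}(Q_{ij})_+\Big)_+,\qquad
V_i=\Big(-c_i-Q_{ii}+\sum_{j\ne i}(Q_{ij})_-\Big)_+.
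\end{equation}
If $y_i>0$, then $x_i=0$ and $z_i=0$, so $y_i=\partial_i\sq(x)\le U_i$. A similar argument applies to $z_i$. Hence every KKT point satisfies the big-M inequalities
\begin{equation}\label{bigM}
y_i\le U_i(1-x_i),\qquad z_i\le V_ix_i,\qquad i=1,\dots,n.
\end{equation}

\subsection{RLT and SDP-RLT Relaxations}

Let $\mathsf S$ consist of the forms
\[
1,\quad x_i,\quad 1-x_i,\quad y_i,\quad z_i,\quad U_i(1-x_i)-y_i,\quad V_ix_i-z_i,\qquad i=1,\dots,n.
\]
The RLT relaxation of the big-M formulation is the following linear program over functionals in $(x,y,z)$:
\[
\tag{$\mathsf{RM}$}\label{RM}
\begin{array}{rll}
\val{RM}(\sq)=\min & \Lambda(\sq)\\[0.2em]
\text{s.t.} & \Lambda(fg)\ge0 & \text{for all } f,g\in\mathsf S,\\[0.2em]
& \Lambda(x_iy_i)=\Lambda((1-x_i)z_i)=0 & \text{for all } i,\\[0.2em]
& \Lambda\big(f\cdot(Qx+c-y+z)_i\big)=0 & \text{for all } i \text{ and all forms } f.
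\end{array}
\]
The SDP-RLT relaxation $(\mathsf{SRM})$ also requires $\Lambda(f^2)\ge0$ for every form $f$. The forms $U_i-y_i$ and $V_i-z_i$ are nonnegative combinations of members of $\mathsf S$. The first group of constraints therefore bounds the value of $\Lambda$ on every monomial, and both minima are attained.

Deleting the last two families from $\mathsf S$ gives the relaxations $(\mathsf{R+})$ and $(\mathsf{SR+})$ of~\cite{Y}. Deleting everything that involves $y$ or $z$ gives the usual relaxations $(\mathsf R)$ and $(\mathsf{SR})$. By~\cite[Corollaries 1 and 2]{Y},
\begin{equation}\label{source}
\val{R+}(\sq)=\val{R}(\sq)\le\val{SR}(\sq)=\val{SR+}(\sq).
\end{equation}
Neither equality survives the addition of \eqref{bigM}.

\begin{example}\label{ex:three}
For $\alpha\ge1$, let $\sq(x)=\alpha x_1x_2+x_3(1-x_1-x_2)$. This function is multilinear, and inspecting the vertices gives $\nu^*(\sq)=0$.

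Let $\Lambda$ be the average of the evaluations at $(1,0,\frac12)$, $(0,1,\frac12)$, and $(0,0,-\frac13)$. It is nonnegative on squares and on all products of bound constraints that do not have the factor $x_3$. The remaining products are nonnegative because $\Lambda(x_3)=\frac{12}{54}$, $\Lambda(x_3^2)=\frac{11}{54}$, and $\Lambda(x_1x_3)=\Lambda(x_2x_3)=\frac{9}{54}$. Hence $\val{SR+}(\sq)=\val{SR}(\sq)\le-\frac19$.

On the other hand, $U_1=\alpha$, and
\[
\alpha(1-x_1-x_2)+x_3=\big(U_1(1-x_1)-y_1\big)+z_1-(Qx+c-y+z)_1.
\]
Multiplying by $x_3$ shows that every \eqref{RM}-feasible $\Lambda$ satisfies $\alpha\Lambda(x_3(1-x_1-x_2))\ge-\Lambda(x_3^2)\ge-1$. Therefore $\val{RM}(\sq)\ge-1/\alpha$, so the linear program \eqref{RM} leaves at most a fraction $9/\alpha$ of the SDP-RLT gap.
\end{example}

\section{Jordan Relaxation}\label{sec:jordan}

We now define the Jordan bound and show that it limits both big-M relaxations.

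\subsection{Definition and Stability}

A (unital) \emph{JB-algebra} is a real Banach space $\cA$ with a commutative bilinear product $\circ$ and a unit $e$ such that
\[
a\circ(a^2\circ b)=a^2\circ(a\circ b),\qquad \|a\circ b\|\le\|a\|\|b\|,\qquad \|a\|^2=\|a^2\|\le\|a^2+b^2\|.
\]
A \emph{trace} is a linear map $\tau:\cA\to\R$ with $\tau(e)=1$, $\tau(a^2)\ge0$, and $\tau((a\circ b)\circ d)=\tau(a\circ(b\circ d))$. We put $\ip ab=\tau(a\circ b)$. The basic example consists of the symmetric matrices of a given order, with $a\circ b=\frac12(ab+ba)$ and the normalized matrix trace.

We use three standard facts~\cite[Chapter 3]{HS}.
\begin{itemize}
\item The squares form a closed convex cone, which orders $\cA$.
\item (Functional calculus.) If $\alpha e\le a\le\beta e$, there is a positive unital homomorphism from $C[\alpha,\beta]$ to $\cA$ that sends the identity function to $a$.
\item The map $b\mapsto2a\circ(a\circ b)-a^2\circ b$ preserves positivity.
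\end{itemize}
Applying $\tau$ in the last fact gives $\ip{a^2}{b}\ge0$ for $b\ge0$. Thus positive elements have nonnegative inner products.

A tuple $a=(a_1,\dots,a_n)$ in $\cA$ defines a functional by $\Lambda_a(fg)=\ip{f(a)}{g(a)}$ for forms $f$ and $g$, where the constant $1$ is read as $e$. Let $\cJ_n$ be the set of all $\Lambda_a$ with $0\le a_i\le e$, over all JB-algebras with a trace. The \emph{Jordan bound} is
\[
\val{J}(\sq)=\inf\{\Lambda(\sq):\Lambda\in\cJ_n\}.
\]

\begin{lemma}\label{lem:stable}
If $\nu$ is any of $\nu^*,\val R,\val{SR},\val{R+},\val{SR+},\val J$, then $|\nu(\sq+\sw)-\nu(\sq)|\le\|\sw\|_1$ for every perturbation $\sw$.
\end{lemma}
\begin{proof}
For $\nu^*,\val R,\val{SR}$, and $\val J$, a feasible solution gives each monomial a value in $[0,1]$. It remains feasible when it is restricted to fewer variables, or extended by setting new variables to zero. The other two cases follow from \eqref{source}.
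\end{proof}

\subsection{Comparison with the Big-M Relaxations}

\begin{theorem}\label{thm:upper}
Every instance of \eqref{QP} satisfies
\[
\val{RM}(\sq)\le\val{SRM}(\sq)\le\val J(\sq)\le\nu^*(\sq).
\]
\end{theorem}
\begin{proof}
The first inequality is clear, and the last follows by taking $\cA=\R$. For the middle one, we take a projected gradient step inside the algebra.

Let $\epsilon>0$, and choose $\Lambda_a\in\cJ_n$ with $\Lambda_a(\sq)\le\val J(\sq)+\epsilon$. Fix $\eta>0$, independent of $\epsilon$, such that $I-\eta Q$ is positive semidefinite. Define
\[
g_i=c_ie+\sum_jQ_{ij}a_j,\qquad
b_i=a_i-\eta g_i=(1-\eta Q_{ii})a_i-\eta\Big(c_ie+\sum_{j\ne i}Q_{ij}a_j\Big).
\]
Since $1-\eta Q_{ii}\ge0$, \eqref{UV} gives $-\eta U_ie\le b_i\le(1+\eta V_i)e$. Let $\hat x_i,\hat y_i,\hat z_i$ be obtained by applying to $b_i$ the functions
\[
\min\{1,t_+\},\qquad t_-/\eta,\qquad (t-1)_+/\eta.
\]
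On $[-\eta U_i,1+\eta V_i]$, these three functions satisfy the box, sign, big-M, and complementarity constraints. By the functional calculus, so do $\hat x_i,\hat y_i,\hat z_i$. Hence $\Lambda_{(\hat x,\hat y,\hat z)}$ satisfies all constraints of $(\mathsf{SRM})$ except possibly the last group in \eqref{RM}.

Put $d_i=\hat x_i-a_i$. From $\hat x_i-b_i=\eta(\hat y_i-\hat z_i)$, we get $g_i=\hat y_i-\hat z_i-d_i/\eta$. By complementarity,
\[
\ip{\hat y_i-\hat z_i}{d_i}=-\ip{\hat y_i}{a_i}-\ip{\hat z_i}{e-a_i}\le0.
\]
Since $\Lambda_{\hat x}\in\cJ_n$, it follows that
\[
-\epsilon\le\Lambda_{\hat x}(\sq)-\Lambda_a(\sq)
=\sum_i\ip{g_i}{d_i}+\frac12\sum_{i,j}Q_{ij}\ip{d_i}{d_j}
\le-\frac1{2\eta}\sum_i|d_i|^2.
\]
Thus $\sum_i|d_i|^2\le2\eta\epsilon$. The form $(Qx+c-y+z)_i$ takes the value $\sum_jQ_{ij}d_j-d_i/\eta$ at $(\hat x,\hat y,\hat z)$. By the Cauchy--Schwarz inequality, the violation of each remaining constraint tends to zero with $\epsilon$. The functionals $\Lambda_{(\hat x,\hat y,\hat z)}$ are bounded, and any cluster point as $\epsilon\downarrow0$ is $(\mathsf{SRM})$-feasible with objective value $\val J(\sq)$.
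\end{proof}

Larger constants in \eqref{bigM} only weaken the relaxations, so Theorem~\ref{thm:upper} covers them as well. It also extends the SDP-RLT result of~\cite{Y} to the big-M formulation on a class that contains the maximum cut problem.

\begin{corollary}\label{cor:sym}
If $\sq(x_1,\dots,x_n)=\sq(1-x_1,\dots,1-x_n)$ for all $x$, then $\val{SR}(\sq)=\val{SRM}(\sq)=\val J(\sq)$.
\end{corollary}
\begin{proof}
Let $\sigma_i=2x_i-1$. By symmetry, $\sq$ is a linear combination of $1$ and the products $\sigma_i\sigma_j$. If $\Lambda$ is $(\mathsf{SR})$-feasible, then $\Lambda(\sigma_i\sigma_j)=v_i^\top v_j$ for vectors $v_i\in\R^n$ of length at most one.

Consider the JB-algebra $\R\times\R^n$ with product $(\alpha,u)\circ(\beta,v)=(\alpha\beta+u^\top v,\alpha v+\beta u)$ and trace $\tau(\alpha,u)=\alpha$. Its positive cone is the second-order cone. The elements $a_i=\frac12(1,v_i)$ satisfy $0\le a_i\le e$ and $\Lambda_a(\sq)=\Lambda(\sq)$. Hence $\val J(\sq)\le\val{SR}(\sq)\le\val{SRM}(\sq)$, and Theorem~\ref{thm:upper} completes the proof.
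\end{proof}

\section{Self-Dual Cones with a Big-M Inequality}\label{sec:cones}

To prove that Theorem~\ref{thm:upper} is sharp, we will have to build a Jordan algebra from solutions of linear programs. This section supplies the tool.

Let $\cH$ be a real Hilbert space, ordered by a self-dual cone $\cK$. By Moreau's theorem~\cite{M}, each $a\in\cH$ has a unique decomposition $a=a_+-a_-$ with $a_\pm\in\cK$ and $a_+\perp a_-$. The vector $a_+$ is the metric projection of $a$ onto $\cK$. It depends continuously on $a$, and it is the gradient of $\Phi(a)=\frac12|a_+|^2$.

Fix $e\in\cK$ with $|e|=1$, and put $\tau(a)=\ip ae$. Let $\cA$ be the space of all $a$ such that $-te\le a\le te$ for some $t\ge0$, and let $\|a\|$ be the least such $t$. Since $\ip{te-a}{te+a}\ge0$, we have $|a|\le\|a\|$. Hence the order interval $[0,e]$ is weakly compact. Since $\cK$ is closed, $\cA$ is complete under $\|\cdot\|$.

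The following assumption is in force throughout this section.

\begin{assumption}\label{ass}
The space $\cA$ is dense in $\cH$, and for all $\alpha,\beta>0$,
\begin{equation}\label{M}
-\beta e\le a\le\alpha e\quad\Longrightarrow\quad a_+/\alpha+a_-/\beta\le e.
\end{equation}
\end{assumption}

In particular, $\cA$ is closed under $a\mapsto a_\pm$, and
\begin{equation}\label{M1}
a\in\cA,\quad\alpha>0,\quad a\le\alpha e\quad\Longrightarrow\quad a_+\le\alpha e.
\end{equation}
We will often use the following consequence of self-duality without comment: if $0\le a\le b$, then every element of $\cK$ orthogonal to $b$ is orthogonal to $a$.

\subsection{Idempotents and Spectral Approximation}

Write $p'=e-p$. We call $p\in[0,e]$ an \emph{idempotent} if $p\perp p'$. Applying \eqref{M} to $a-p'$ with $\alpha=\beta=1$ shows that, for an idempotent $p$,
\begin{equation}\label{M2}
a\in[0,e],\quad a\perp p'\quad\Longrightarrow\quad a\le p.
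\end{equation}
It follows that the sum of two orthogonal idempotents is an idempotent. If $p\le r$ are idempotents, then so is $r-p=(p+r')'$.

An element is \emph{simple} if it equals $\sum_i\lambda_ir_i$ for finitely many mutually orthogonal nonzero idempotents $r_i$ with sum $e$. Its norm $\|\cdot\|$ is $\max_i|\lambda_i|$, and it lies in $\cK$ exactly when all $\lambda_i\ge0$.

\begin{lemma}\label{lem:supp}
For each $a\in\cA\cap\cK$, there is an idempotent $s(a)$ such that $a\le\|a\|s(a)$, and $a$ and $s(a)$ are orthogonal to the same elements of $\cK$.
\end{lemma}
\begin{proof}
For $t>0$, let $m_t=e-(e-ta)_+=ta-(e-ta)_-$. Then $m_t\le ta$, and $m_t\in[0,e]$ by \eqref{M1}. Since $e-m_t\perp ta-m_t$,
\[
0\le t\ip{e-m_t}{a}=\ip{e-m_t}{m_t}\le1.
\]
Let $s\in[0,e]$ be a weak cluster point of $m_t$ as $t\to\infty$. Then $s'\perp a$. Every element of $\cK$ orthogonal to $a$ is orthogonal to all $m_t$, and hence to $s$. In particular, $s'\perp s$. Now \eqref{M2} gives $a\le\|a\|s$, which also proves the converse orthogonality statement.
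\end{proof}

By \eqref{M2}, $s(a)$ is the least idempotent $p$ with $a\perp p'$. Moreover, $a\perp b$ implies $s(a)\perp s(b)$ for $a,b\in\cA\cap\cK$.

\begin{lemma}\label{lem:spec}
Let $a\in\cA$, $a_t=(a-te)_+$, and $s_t=s(a_t)$. For all $t\in\R$ and $\delta>0$,
\begin{equation}\label{spec}
a_{t+\delta}=(a_t-\delta e)_+,\qquad \delta s_{t+\delta}\le a_t-a_{t+\delta}\le\delta s_t.
\end{equation}
If $te\le a$, then there is a simple $b$ with $te\le b\le a\le b+\delta e$.
\end{lemma}
\begin{proof}
Let $m=\delta e-(a_t-\delta e)_-=a_t-(a_t-\delta e)_+$. Applying \eqref{M1} to $\delta e-a_t$ gives $0\le m\le\delta e$. Hence $(a_t-\delta e)_+\le a_t$, so this element is orthogonal to $(a-te)_-$. Therefore
\[
a-(t+\delta)e=(a_t-\delta e)_+-\big[(a_t-\delta e)_-+(a-te)_-\big]
\]
is a Moreau decomposition. This proves the identity in \eqref{spec} and shows that $m=a_t-a_{t+\delta}$.

Since $m\le a_t$, we have $m\perp s_t'$. Since $\delta e-m\perp a_{t+\delta}$, we have $\delta e-m\perp s_{t+\delta}$. Two applications of \eqref{M2} yield the inequalities in \eqref{spec}.

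If $te\le a$, choose $N\ge1$ with $t+N\delta\ge\|a\|$. Then $a_t=a-te$ and $a_{t+N\delta}=0$. Summing \eqref{spec} shows that $b=te+\delta\sum_{k=1}^Ns_{t+k\delta}$ satisfies the required inequalities. It is simple because the idempotents $s_{t+k\delta}$ decrease with $k$.
\end{proof}

\subsection{Projections and a Rank Inequality}

For an idempotent $p$, let $\cA_p=\{a:-tp\le a\le tp\text{ for some }t\ge0\}$, and let $\Pi_p$ be the orthogonal projection onto the closure of $\cA_p$ in $\cH$. An element of $\cK$ orthogonal to $p$ is orthogonal to $\cA_p$, so $\Pi_pe=p$. By \eqref{M2}, each element of $\cA\cap\cK$ orthogonal to $p'$ lies in $\cA_p$.

\begin{lemma}\label{lem:proj}
The projection $\Pi_p$ maps $\cK$ into $\cK$, and hence $[0,e]$ into $[0,p]$.
\end{lemma}
\begin{proof}
We first show that $\cA_p$ is closed under $a\mapsto a_+$. We may assume that $-p\le a\le p$. Let $a-p'=u-v$ be the Moreau decomposition. Since $p'-a\le e$, \eqref{M1} gives $v\le e$. Thus $u=a+p-(e-v)\le2p$, so $u\in\cA_p$.

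It follows that $\ip v{p'}=\ip{u-a+p'}{p'}=\ip e{p'}$. By \eqref{M2}, $e-v\le p$, that is, $v-p'\in\cK$. Hence $a=u-(v-p')$ is a Moreau decomposition, and $a_+=u\in\cA_p$.

By continuity, the range of $\Pi_p$ is closed under $a\mapsto a_\pm$. For $h\in\cK$ and $d=(\Pi_ph)_-$, we obtain $|d|^2=-\ip{\Pi_ph}{d}=-\ip hd\le0$.
\end{proof}

For matrices, the next lemma says that compressing a projection cannot increase its rank.

\begin{lemma}\label{lem:rank}
For all idempotents $p$ and $r$, we have $\tau(s(\Pi_pr))\le\tau(r)$.
\end{lemma}
\begin{proof}
Let $b=\Pi_pr$. For $\lambda>0$, let $h_\lambda=(r-\lambda p')_+$, which lies in $[0,e]$ by \eqref{M1}. We first show that $h_\lambda\to b$ as $\lambda\to\infty$. Since $b\in\cK$, the metric projection satisfies $\ip{r-\lambda p'-h_\lambda}{b-h_\lambda}\le0$. As $b$ is orthogonal to both $p'$ and $r-b$, this reads
\[
|b-h_\lambda|^2+\lambda\ip{p'}{h_\lambda}\le\ip{r-b}{h_\lambda}.
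\]
The right-hand side is bounded, so every weak cluster point of $h_\lambda$ is orthogonal to $p'$. Such a point lies in $\cA_p$ and is orthogonal to $r-b$. The right-hand side therefore tends to zero, and $h_\lambda\to b$.

Next, fix $\delta>0$ and consider the continuous function
\[
\Psi(a)=\Phi(a)-2\Phi(a-\delta e)+\Phi(a-2\delta e).
\]
In the notation of Lemma~\ref{lem:spec}, its gradient at $a\in\cA$ is $(a_0-a_\delta)-(a_\delta-a_{2\delta})$, which lies in $\cK$ by \eqref{spec}. Hence $\Psi$ is order-preserving on $\cA$. Since $\frac{d}{dt}\Phi(a-te)=-\tau(a_t)$, we have $\Psi(a)=\int_0^\delta\tau(a_t-a_{t+\delta})\,dt$. Using \eqref{spec} again,
\[
\Psi(a)=\Psi(a_+),\qquad \delta^2\tau(s_{2\delta})\le\Psi(a)\le\delta^2\tau(s_0).
\]
It follows that $\Psi(h_\lambda)=\Psi(r-\lambda p')\le\Psi(r)\le\delta^2\tau(r)$, and hence $\Psi(b)\le\delta^2\tau(r)$. Thus $f_\delta=s((b-2\delta e)_+)$ satisfies $\tau(f_\delta)\le\tau(r)$.

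Finally, $b\le2\delta e+(b-2\delta e)_+$ gives $0\le\ip{f_\delta'}{b}\le2\delta$. A weak cluster point $f\in[0,e]$ of $f_\delta$ as $\delta\downarrow0$ therefore satisfies $f'\perp b$, and so $f'\perp s(b)$. We conclude that $\tau(s(b))=\ip f{s(b)}\le\tau(f)\le\tau(r)$.
\end{proof}

\begin{lemma}\label{lem:symm}
For all idempotents $p$ and $r$, we have $|\Pi_pr|=|\Pi_rp|$.
\end{lemma}
\begin{proof}
Fix $t>0$, and let $u=(\Pi_pr-te)_+$, $f=s(u)$, and $g=s(\Pi_rf)$. By Lemmas~\ref{lem:spec} and~\ref{lem:proj}, $u\le\Pi_pr\le p$ and $\Pi_rf\le r$. Hence $f\le p$ and $g\le r$. Since $f'\perp u$ and $f\perp(\Pi_pr-te)_-$,
\[
\tau(u)=\ip{\Pi_pr-te}{f}=\ip rf-t\tau(f).
\]
Furthermore,
\[
\ip rf=\ip e{\Pi_rf}=\ip g{\Pi_rf}=\ip gf\le\ip gp=\ip g{\Pi_rp},
\]
and $\tau(g)\le\tau(f)$ by Lemma~\ref{lem:rank}. Therefore
\[
\tau\big((\Pi_pr-te)_+\big)\le\ip{\Pi_rp-te}{g}\le\tau\big((\Pi_rp-te)_+\big).
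\]
Integrating over $t>0$ gives $\Phi(\Pi_pr)\le\Phi(\Pi_rp)$. Both arguments lie in $\cK$, and exchanging $p$ and $r$ completes the proof.
\end{proof}

\subsection{Construction of the Product}

\begin{proposition}\label{prop:cone}
Under Assumption~\ref{ass}, $\cA$ has a product that makes it a JB-algebra with unit $e$, positive cone $\cA\cap\cK$, and trace $\tau$. Moreover, $\tau(a\circ b)=\ip ab$, and every idempotent satisfies $p\circ p=p$.
\end{proposition}
\begin{proof}
For an idempotent $p$, define the self-adjoint operator $L_p=\frac12(I+\Pi_p-\Pi_{p'})$. Note that $L_pe=p$ and $L_e=I$.

\emph{Squares.} For idempotents $p$ and $r$, let
\[
\kappa(p,r)=\ip{\Pi_pr}{r'}=\ip pr-|\Pi_pr|^2.
\]
The first expression gives $\kappa(p,r)=\kappa(p,r')$. The second, with Lemma~\ref{lem:symm}, gives $\kappa(p,r)=\kappa(r,p)$. Hence $\kappa(p,r)=\kappa(p',r)$, that is, $\ip{L_pr}{r'}=0$.

Let $r_1,r_2$ be orthogonal idempotents, and put $r_3=e-r_1-r_2$. By the last identity, any two of the three numbers $\ip{L_pr_i}{r_j}$, $i<j$, have sum zero, so all three vanish. Also, $\ip{L_pr}{r}=\ip{L_pr}{e}=\ip rp$. For a simple $a=\sum_i\lambda_ir_i$, we thus obtain
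\[
\ip{L_pa}{a}=\Big\langle\sum_i\lambda_i^2r_i,\,p\Big\rangle .
\]
By Lemma~\ref{lem:spec}, any $a\in\cA$ is a $\|\cdot\|$-limit of simple elements of norm at most $\|a\|$. Weak compactness then gives an element $a^2$ with
\[
0\le a^2\le\|a\|^2e,\qquad \ip{a^2}{p}=\ip{L_pa}{a}\quad\text{for all idempotents }p.
\]
It is unique because the idempotents span a dense subspace of $\cH$. In particular, $a^2=\sum_i\lambda_i^2r_i$ for simple $a$.

Define $a\circ b=\frac14((a+b)^2-(a-b)^2)$. Then $\ip{a\circ b}{p}=\ip{L_pa}{b}$, so the product is bilinear and commutative, and $a\circ a=a^2$. If $\|a\|,\|b\|\le1$, both squares lie in $[0,4e]$. Hence $\|a\circ b\|\le\|a\|\|b\|$ in general.

\emph{The trace.} For simple $a=\sum_i\lambda_ir_i$, we have $L_{r_i}a=\lambda_ir_i$, and so
\[
\ip{a\circ b}{a}=\sum_i\lambda_i\ip{L_{r_i}a}{b}=\ip{a^2}{b}.
\]
By continuity, the outer terms agree for all $a\in\cA$. Polarizing shows that each of $\ip{a\circ b}{d}$, $\ip{b\circ d}{a}$, and $\ip{d\circ a}{b}$ is the average of the other two, so they are equal. Consequently, $p\circ a=L_pa$, $e$ is a unit, $\tau(a\circ b)=\ip ab$, and $\tau$ is a trace.

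\emph{The Jordan identity.} Let $p,r$ be orthogonal idempotents, and let $f=e-p-r$. Clearly, $\Pi_p\Pi_r=0$, $\Pi_{r'}\Pi_p=\Pi_p$, and $\Pi_{p'}\Pi_r=\Pi_r$. For $h\in\cA\cap\cK$, the element $u=\Pi_{p'}\Pi_{r'}h$ lies in $\cA\cap\cK$ and is orthogonal to $p$. Moreover, $\ip ur=\ip{\Pi_{r'}h}{r}=0$. Thus $u\in\cA_f$. Since $\cA_f\subseteq\cA_{p'}\cap\cA_{r'}$, we get $u=\Pi_fu=\Pi_fh$. Hence $\Pi_{p'}\Pi_{r'}=\Pi_f$.

All four products are self-adjoint, so their factors commute. Therefore $L_p$ and $L_r$ commute. For simple $a$, multiplication by $a$ thus commutes with multiplication by $a^2$. The Jordan identity follows by continuity.

\emph{Norm and order.} The identity $\|a^2\|=\|a\|^2$ holds for simple elements, and hence for all. The inequality $\|a^2\|\le\|a^2+b^2\|$ follows from $0\le a^2\le a^2+b^2$. So $\cA$ is a JB-algebra, and its squares lie in $\cK$. Conversely, each element of $\cA\cap\cK$ is a limit of simple elements of $\cK$ by Lemma~\ref{lem:spec}. These are squares, and the cone of squares is closed.
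\end{proof}

\section{Sharpness of the Jordan Bound}\label{sec:sharp}

We first describe $\cJ_n$ by an infinite linear system. We then show that \eqref{RM} approximately enforces any finite part of this system after a suitable perturbation. Two consequences close the section.

\subsection{A Linear Description of the Jordan Relaxation}

Consider countably many variables $x_1,x_2,\dots$. A form in finitely many of them is \emph{admissible} if its coefficients are rational and it is at most $1$ on the unit box. List all admissible forms, with repetitions allowed, as $\ell_{n+1},\ell_{n+2},\dots$, in such a way that $\ell_j$ involves only $x_1,\dots,x_{j-1}$. Let $\beta_j$ be the maximum of $(\ell_j)_-$ on the unit box.

Let $\mathsf T$ consist of the forms $1$, $x_j$, and $1-x_j$ for $j\ge1$, together with
\[
x_j-\ell_j,\qquad \beta_j(1-x_j)-(x_j-\ell_j),\qquad j>n.
\]
We consider the following conditions on a functional in all the variables:
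\begin{equation}\label{sys}
\Lambda(fg)\ge0\quad\text{for all }f,g\in\mathsf T,\qquad
\Lambda\big(x_j(x_j-\ell_j)\big)=0\quad\text{for all }j>n.
\end{equation}

\begin{proposition}\label{prop:sys}
The set $\cJ_n$ consists exactly of the restrictions to $x_1,\dots,x_n$ of the solutions of \eqref{sys}. It is compact, and each of its elements is realized in an algebra given by Proposition~\ref{prop:cone}.
\end{proposition}
\begin{proof}
Let $\Lambda_a\in\cJ_n$. For $j>n$, define $a_j$ recursively by applying the function $t_+$ to $\ell_j(a)$. Estimating $\ell_j(a)$ term by term gives $-\beta_je\le\ell_j(a)\le e$. On $[-\beta_j,1]$, we have
\[
0\le t_+\le1,\qquad 0\le t_+-t\le\beta_j(1-t_+),\qquad t_+(t_+-t)=0.
\]
By the functional calculus, the extended sequence defines a solution of \eqref{sys}.

Conversely, let $\Lambda$ solve \eqref{sys}. Then
\[
\Lambda(\ell_j^2)=\Lambda(x_j^2)+\Lambda\big((x_j-\ell_j)^2\big)\ge0.
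\]
Every rational form is a positive rational multiple of some $\ell_j$. Hence $\ip fg=\Lambda(fg)$ is positive semidefinite on rational forms, and therefore on all forms. Let $\cH$ be the Hilbert space obtained by factoring out the null space and completing. We identify forms with their images and write $e$ for the image of $1$. Let $\cK$ be the closed convex cone generated by $\mathsf T$. By \eqref{sys}, $\cK$ is contained in its dual cone $\cK^*$.

Let $h\in\cK^*$, and let $\ell=\lambda\ell_j$ be a rational form, with $\lambda>0$ rational. Then $\ell=f-g$, where $f=\lambda x_j$ and $g=\lambda(x_j-\ell_j)$ are orthogonal elements of $\cK$. Since
\[
|g|^2=-\ip\ell g\le\ip{h-\ell}{g},
\]
we have $|g|\le|h-\ell|$ and $|h-f|\le2|h-\ell|$. Rational forms are dense, so $h$ is a limit of positive rational multiples of variables. In particular, $\cK$ is self-dual. In the Moreau decomposition with respect to $\cK$, the positive part of $\ell_j$ is $x_j$ and its negative part is $x_j-\ell_j$.

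We next verify Assumption~\ref{ass}. The variables lie in $[0,e]$, so $\cA$ is dense. They are also dense in $[0,e]$. Indeed, if $h\in[0,e]$, then $e-h$ is a limit of elements $\lambda x_j$ as above. Each form $1-\lambda x_j$ is admissible, so its positive part is a variable, and these positive parts converge to $h_+=h$.

Now let $-\beta e\le a\le\alpha e$, with $\alpha,\beta>0$ rational. Then $a=(\alpha+\beta)h-\beta e$ for some $h\in[0,e]$. By continuity, it suffices to prove \eqref{M} when $h$ is a variable. In that case, $a/\alpha$ is an admissible form $\ell_j$ with $\beta_j=\beta/\alpha$, and
\[
\frac\beta\alpha\Big(e-\frac{a_+}\alpha-\frac{a_-}\beta\Big)=\beta_j(1-x_j)-(x_j-\ell_j)\in\cK.
\]
Real $\alpha$ and $\beta$ are handled by rational approximation from above.

Proposition~\ref{prop:cone} now applies, and the elements $x_1,\dots,x_n$ of $\cA$ realize the restriction of $\Lambda$. Finally, the solutions of \eqref{sys} take values in $[0,1]$ on monomials and form a closed set under pointwise convergence. Hence $\cJ_n$ is compact.
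\end{proof}

\subsection{Big-M Relaxations of Perturbed Instances}

We can now prove the converse of Theorem~\ref{thm:upper}. The perturbations do not depend on the objective function.

\begin{theorem}\label{thm:sharp}
For each $n$, there are convex quadratic polynomials $\sw_k$ in $x_1,\dots,x_k$, $k>n$, with rational coefficients and $\|\sw_k\|_1\le1/k$, such that every instance $\sq$ of \eqref{QP} in $n$ variables satisfies
\[
\lim_{k\to\infty}\val{RM}(\sq+\sw_k)=\lim_{k\to\infty}\val{SRM}(\sq+\sw_k)=\val J(\sq).
\]
Here each relaxation uses the constants \eqref{UV} of the perturbed instance. Consequently, with $\sw$ ranging over perturbations in any number of variables,
\[
\lim_{\epsilon\downarrow0}\ \sup_{\|\sw\|_1\le\epsilon}\val{RM}(\sq+\sw)
=\lim_{\epsilon\downarrow0}\ \sup_{\|\sw\|_1\le\epsilon}\val{SRM}(\sq+\sw)=\val J(\sq).
\]
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:upper} and Lemma~\ref{lem:stable},
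\[
\val{RM}(\sq+\sw)\le\val{SRM}(\sq+\sw)\le\val J(\sq)+\|\sw\|_1.
\]
It therefore suffices to construct $\sw_k$ with $\liminf_k\val{RM}(\sq+\sw_k)\ge\val J(\sq)$. Let
\[
\sw_k=\frac12\sum_{j=n+1}^k\delta^j(x_j-\ell_j)^2,
\]
where $\delta>0$ will depend on $k$. For $n<j\le k$,
\[
\delta^{-j}\partial_j(\sq+\sw_k)=x_j-\ell_j+\varphi_j,\qquad
\varphi_j=-\sum_{i=j+1}^k\delta^{i-j}(\partial_j\ell_i)(x_i-\ell_i).
\]
Choose a rational $\delta$ so small that $\|\sw_k\|_1\le1/k$ and $\|\varphi_j\|_1\le1/k$ for all these $j$. Since $-\beta_j\le\ell_j\le1$ on the box, the constants of $\sq+\sw_k$ satisfy
\begin{equation}\label{scaled}
\delta^{-j}U_j\le\beta_j+1/k,\qquad \delta^{-j}V_j\le1/k.
\end{equation}

Let $\Lambda_k$ be an optimal solution of \eqref{RM} for $\sq+\sw_k$. Let $\mathsf C$ be the cone generated by the set $\mathsf S$ of this instance and by the forms $\pm(\partial_i(\sq+\sw_k)-y_i+z_i)$. Then $\Lambda_k(fg)\ge0$ for all $f,g\in\mathsf C$. Moreover, $\mathsf C$ contains every form in $x_1,\dots,x_k$ that is nonnegative on the box.

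Put $\bar y_j=\delta^{-j}y_j$ and $\bar z_j=\delta^{-j}z_j$. By \eqref{scaled}, $\mathsf C$ contains
\[
\bar y_j,\qquad \bar z_j,\qquad \beta_j(1-x_j)+\tfrac1k-\bar y_j,\qquad \tfrac1k-\bar z_j,\qquad \tfrac1k\pm\varphi_j.
\]
Stationarity allows us to replace $x_j-\ell_j$ by $\bar y_j-\bar z_j-\varphi_j$. Hence $\mathsf C$ also contains
\[
x_j-\ell_j+\tfrac2k\qquad\text{and}\qquad \beta_j(1-x_j)-(x_j-\ell_j)+\tfrac2k.
\]
Thus, for fixed $f,g\in\mathsf T$ and all large $k$,
\[
\Lambda_k\big((f+\tfrac2k)(g+\tfrac2k)\big)\ge0.
\]
By complementarity, we also have
\[
\big|\Lambda_k\big(x_j(x_j-\ell_j)\big)\big|=\big|\Lambda_k\big(x_j(\bar z_j+\varphi_j)\big)\big|\le\tfrac2k.
\]

Take a subsequence along which $\Lambda_k(\sq)$ tends to its lower limit. The values of $\Lambda_k$ on monomials in $x$ lie in $[0,1]$. By a diagonal argument, they converge along a further subsequence to those of a functional $\Lambda$. The last two displays show that $\Lambda$ solves \eqref{sys}. By Proposition~\ref{prop:sys}, $\liminf_k\Lambda_k(\sq)=\Lambda(\sq)\ge\val J(\sq)$. Since $\val{RM}(\sq+\sw_k)\ge\Lambda_k(\sq)-1/k$, the proof is complete.
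\end{proof}

By Lemma~\ref{lem:stable}, the corresponding limits for $(\mathsf{R+})$ and $(\mathsf{SR+})$ are $\val R(\sq)$ and $\val{SR}(\sq)$. The difference $\val J(\sq)-\val{SR}(\sq)$ is therefore exactly the largest limiting improvement of the SDP-RLT bound that \eqref{bigM} can produce near $\sq$.

\subsection{An Unbounded Improvement}

\begin{proposition}\label{prop:factor}
For every integer $m\ge1$ and every $\epsilon>0$, there is an instance $\sq$ of \eqref{QP} with
\[
\val{SR+}(\sq)\le-5^{m/2}+\epsilon,\qquad -2^m-\epsilon\le\val{RM}(\sq)\le\nu^*(\sq)\le-2^m+\epsilon.
\]
\end{proposition}
\begin{proof}
Join two distinct elements of $\Z_5^m$ by an edge if, in the first coordinate where they differ, they differ by $\pm1$. With $\mathsf E$ the set of edges and $\alpha>0$, let
\[
\sq_\alpha=-\sum_vx_v+\alpha\sum_{uv\in\mathsf E}x_ux_v.
\]
The stable set $\{0,2\}^m$ gives $\nu^*(\sq_\alpha)\le-2^m$. By Theorem~\ref{thm:sharp}, Lemma~\ref{lem:stable}, and \eqref{source}, it suffices to prove that $\val{SR}(\sq_\alpha)\le-5^{m/2}$ and $\lim_{\alpha\to\infty}\val J(\sq_\alpha)\ge-2^m$.

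Following~\cite{L}, choose unit vectors $b,h_0,\dots,h_4\in\R^3$ with $h_i^\top b=5^{-1/4}$, $h_i^\top h_{i+1}=0$, and $h_i^\top h_{i+2}=(\sqrt5-1)/2$. Represent $1$ by $b^{\otimes m}$ and $x_v$ by $5^{-m/4}h_{v_1}\otimes\dots\otimes h_{v_m}$. The inner products define a functional that is nonnegative on squares and satisfies
\[
0\le\Lambda(x_ux_v)\le\Lambda(x_v)=5^{-m/2}\le\tfrac12,
\]
with $\Lambda(x_ux_v)=0$ on edges. It is $(\mathsf{SR})$-feasible and has value $-5^{m/2}$.

The value $\val J(\sq_\alpha)$ is nondecreasing in $\alpha$ and is attained, by Proposition~\ref{prop:sys}. A cluster point of minimizers as $\alpha\to\infty$ vanishes on $x_ux_v$ for every edge. It is realized, in the setting of Section~\ref{sec:cones}, by elements $a_v\in[0,e]$ that are orthogonal along edges. It remains to prove that any such family satisfies
\[
\sum_v\tau(a_v)\le2^m\tau(r),\qquad\text{where } r=s\Big(\sum_va_v\Big).
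\]

We use induction on $m$. For $m=0$, the claim follows from $a\le s(a)$. For $m\ge1$, let $p_i=s(\sum_{v:\,v_1=i}a_v)$ for $i\in\Z_5$. Then $p_i\le r$ and $p_i\perp p_{i+1}$. By the induction hypothesis, we only need $\sum_i\tau(p_i)\le2\tau(r)$.

Define the idempotents $f=r-p_0-p_1$ and $g=p_2-s(\Pi_{p_2}f)$. Lemma~\ref{lem:rank} gives $\tau(g)\ge\tau(p_2)-\tau(f)$, and $\ip gf=\ip g{\Pi_{p_2}f}=0$. Since $g\le p_2$, it is also orthogonal to $p_1$, $p_3$, and $r'$. Hence $g$ is orthogonal to $p_0'=f+p_1+r'$. It follows that $g\le p_0$, and so $g\perp p_4$. Thus $g,p_3,p_4$ are mutually orthogonal idempotents below $r$, and
\[
\tau(r)\ge\tau(g)+\tau(p_3)+\tau(p_4)\ge\sum_i\tau(p_i)-\tau(r).\qedhere
\]
\end{proof}

\subsection{Undecidability of the Improvement}

We use two known theorems. For the first, consider a system of equations $\sum_{j\in\mathsf N_i}\xi_j=b_i$ over $\Z_2$. Its \emph{solution group} has generators $g_j$ and $J$. The relations state that each generator squares to $1$, that $J$ is central, and that, for each $i$, the generators $g_j$ with $j\in\mathsf N_i$ commute and have product $J^{b_i}$. It is undecidable whether $J\ne1$ in this group~\cite[Theorem 2.2 and Corollary 3.3]{S}.

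The second is a consequence of the Gelfand--Neumark theorem for Jordan algebras~\cite{ASS}. Every nonzero unital JB-algebra has a unital homomorphism either into the self-adjoint operators on a nonzero Hilbert space, or into the algebra of Hermitian $3\times3$ octonion matrices.

\begin{proposition}\label{prop:undec}
No algorithm decides, given an instance $\sq$ of \eqref{QP} with integer coefficients, whether $\val J(\sq)>\val{SR}(\sq)$.
\end{proposition}
\begin{proof}
Take a system as above. We may assume that no $\mathsf N_i$ is empty and that every unknown occurs in an equation. Introduce a variable $x_j$ for each unknown, and a variable $x_{i\sigma}$ for each solution $\sigma\in\{0,1\}^{\mathsf N_i}$ of the $i$th equation. Let
\[
\sq=\sum_i\Big[\Big(1-\sum_\sigma x_{i\sigma}\Big)^2+\sum_{\sigma\ne\rho}x_{i\sigma}x_{i\rho}
+\sum_{j\in\mathsf N_i}\Big(x_j-\sum_\sigma\sigma_jx_{i\sigma}\Big)^2\Big].
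\]
Clearly, $0\le\val{SR}(\sq)\le\val J(\sq)$. We claim that $\val J(\sq)=0$ if and only if $J\ne1$.

Suppose that $J\ne1$. Then $e=(1-J)/2$ is a central projection of trace $\frac12$ in the group von Neumann algebra. The self-adjoint part of the corresponding summand, with the renormalized trace, is a JB-algebra with a trace. Let $a_j=e(1-g_j)/2$, and let $a_{i\sigma}$ be the joint spectral projection on which $a_j=\sigma_j$ for all $j\in\mathsf N_i$. Assignments that violate an equation have zero projection, since $J$ acts as $-1$. Hence $\Lambda_a(\sq)=0$.

Conversely, suppose that $\val J(\sq)=0$. By Proposition~\ref{prop:sys}, this value is attained in an algebra from Section~\ref{sec:cones}, and every term of $\sq$ vanishes there. For each $i$, the elements $a_{i\sigma}$ are mutually orthogonal and sum to $e$, so they are idempotents. Also, $a_j=\sum_\sigma\sigma_ja_{i\sigma}$ for $j\in\mathsf N_i$. Let $\pi$ be a homomorphism of one of the two kinds above.

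In the operator case, the $\pi(a_{i\sigma})$ are projections that sum to the identity for each $i$. Hence $g_j\mapsto I-2\pi(a_j)$ and $J\mapsto-I$ define a representation of the solution group.

In the octonion case, the matrix traces $n_{i\sigma}$ of the idempotents $\pi(a_{i\sigma})$ are integers with $\sum_\sigma n_{i\sigma}=3$. The matrix traces $\xi_j$ of the $\pi(a_j)$ are then integers with
\[
\sum_{j\in\mathsf N_i}\xi_j=\sum_\sigma n_{i\sigma}\sum_{j\in\mathsf N_i}\sigma_j\equiv3b_i\equiv b_i\pmod 2.
\]
Hence $g_j\mapsto(-1)^{\xi_j}$ and $J\mapsto-1$ define a representation. In both cases $J\ne1$, which proves the claim.

Thus $J\ne1$ if and only if $\val{SR}(\sq)=0$ and $\val J(\sq)=\val{SR}(\sq)$. The first condition is decidable by quantifier elimination over the reals. The second is therefore undecidable.
\end{proof}

\section{Concluding Remarks}\label{sec:end}

We asked how far the equivalence theorems of~\cite{Y} extend to the big-M formulation of a box-constrained quadratic program. The Jordan bound limits both relaxations of this formulation, and both approach it under small perturbations in additional variables. By Theorem~\ref{thm:sharp}, it is the least upper bound on either relaxation that has the stability property of Lemma~\ref{lem:stable}.

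Several questions remain open. We have no rate of convergence in Theorem~\ref{thm:sharp}, and so we do not know how fast the improvement in Proposition~\ref{prop:factor} can grow with the total number of variables. The derivation of \eqref{M} uses the constants \eqref{UV}, and we have not identified the limit for looser constants. Finally, an extension to general polytopes would first require a choice of multiplier bounds to replace \eqref{UV}.

\end{document}
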